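# HOW MANY CONTINUOUS RATINGS DOES A PREFERENTIAL VOTE NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous rating of Camps, Mora and Saumell never contradicts Schulze's method of paths, but it can tie options that this method strictly orders. We determine what it takes to recover all of these preferences. If continuous ratings of $N\ge2$ options are applied in succession, each one breaking the ties left by the earlier ones, then $N-1$ ratings are necessary and sufficient. They can be computed in polynomial time, and for complete votes the first one is that of Camps, Mora and Saumell. If only those votes are considered where the method of paths leaves no three options pairwise tied, the exact number is $\lfloor\log_2(N+1)\rfloor$. For a single rating that recovers every preference of every vote, the least number of continuous pieces is $\Theta(N\log N)$. The lower bounds use only continuity in the vote frequencies and respect for the majority relation whenever it is transitive.

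**AMS subject classifications:** *05C20, 06A07, 91B12, 91B14.*

---

The CLC method of Camps, Mora and Saumell [2, 3] converts a preferential vote into rates that vary continuously with the vote frequencies. It is built on the partial order $\nu$ of Schulze's method of paths [13]. An option is never rated worse than one that it beats in $\nu$. However, it is guaranteed to be rated better only when the options split into two classes that separate the pair, with every member of the first class beating every member of the second [2: Thm. 10.2]. Other preferences may be lost. The last example of [2] gives five options the same rate, although $\nu$ contains five pairs.

As [2: §2.4] suggests, such ties are a price of continuity. A natural remedy is to consult a second continuous rating when the first one gives a tie, then a third one, and so on. Lists of this kind are familiar from the composite scoring rules of Young [15], whose ratings are linear. We show that the CLC rating can be continued into a list that recovers the whole of $\nu$, and we find the exact length that such a list must have. To our knowledge, no bound on this length has been given before.

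A second remedy is to keep a single rating and let it switch between several continuous formulas. Counts of this sort have been studied in topological social choice [9], where continuity refers to the individual preferences instead of their frequencies. In our setting the count turns out to be governed by the combinatorics of sorting. For this part we borrow two known ideas. One is the use of Grünbaum's inequality at the centroid of an order polytope, which goes back at least to Kahn and Linial [8] and has recently been applied to learning an order from counterexamples [1, 12]. The other is the adversary of Kahn and Kim [7], in the interval form given in [4].

Section 1 states the problem and the results. Section 2 explains the main idea, and section 3 gives the procedure with an example. Sections 4–8 contain the proofs about tie-breaking, and section 9 deals with piecewise continuous ratings. Section 10 shows that the difficulty remains when the number of voters is odd.

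## 1. Statement of the problem and of the results

**1.1** Let $A$ be a set of $N\ge2$ options. The votes are rankings of $A$. Ties and truncation may be allowed, but all strict complete rankings are always admitted. A **profile** is the vector of the relative frequencies of the possible votes.

As in [2: §2], $xy$ denotes an ordered pair of different options, and $v_{xy}$ is the fraction of the vote that prefers $x$ to $y$. The indirect scores, the indirect margins and the indirect comparison relation are
$$v^*_{xy}=\max_{x_0=x,\;x_n=y}\ \min_{0\le i<n}v_{x_ix_{i+1}},\qquad m^\nu_{xy}=v^*_{xy}-v^*_{yx},\qquad \nu=\{xy\mid m^\nu_{xy}>0\}.$$
An **admissible order** is a total order that contains $\nu$.

A **rating** assigns to each profile a vector $r\in\mathbb R^A$, smaller values being better. It is *neutral* if it commutes with permutations of the options, and *rank-like* if its values lie in $[1,N]$. A **list** of ratings $r^1,r^2,\dots$ ranks $x$ above $y$ when $r^k_x<r^k_y$ for the first $k$ at which these two rates differ. A single rating is a list of length one.

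**1.2** We call a profile **transitive** if its votes are strict complete rankings and its majority relation $\{xy\mid v_{xy}>1/2\}$ is transitive. This relation is then a partial order, which we call the **type** of the profile. It coincides with $\nu$ (Lemma 4.2). Continuing the lettering of [2], we consider three conditions on a list, each of which implies the next.

**K** *Faithfulness.* At every profile, $xy\in\nu$ implies that $x$ is ranked above $y$.

**K′** *Faithfulness to a transitive majority.* At every transitive profile, $v_{xy}>1/2$ implies that $x$ is ranked above $y$.

**K″** *Non-reversal.* At every transitive profile, $v_{xy}>1/2$ implies that $y$ is not ranked above $x$.

**1.3** The main results are the following. In each case the construction satisfies K on the profiles in question, whereas the lower bound assumes only K′ on them.

| Quantity | Profiles | Least value | Proved in |
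|---|---|---|---|
| Length of a list of continuous ratings | all | $N-1$ | Theorem 7.4 |
| Length of a list of continuous ratings | no three options pairwise tied in $\nu$ | $\lfloor\log_2(N+1)\rfloor$ | Theorem 8.4 |
| Continuous pieces of one rating | all | $\Theta(N\log N)$ | Corollary 9.4 |

We also construct a list that is optimal pair by pair: at every transitive profile, it recovers each majority preference at least as early as any continuous list that satisfies K″ (Theorem 7.2).

**1.4** The lower bounds do not assume neutrality, nor that the rates depend only on the scores $v_{xy}$. Neither are they specific to the method of paths. At a transitive profile, every order selected by Kemeny's rule or by ranked pairs contains the majority relation. So K′ holds for any list that reproduces the preferences common to all the orders selected by one of these rules.

A faithful neutral list cannot keep the clone consistency of [2]. For the two votes $a\succ b\succ z$ and $z\succ a\succ b$, that condition and neutrality tie $z$ with both $a$ and $b$. In our lists it is retained by the first rating.

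## 2. Heuristic outline

**2.1** Consider again those two votes. An arbitrarily small perturbation can make $z$ beat $a$, or $a$ beat $z$, while keeping the profile transitive. A continuous rating that satisfies K″ must therefore tie $z$ with $a$. For the same reason it ties $z$ with $b$. So a second rating is needed to put $a$ above $b$.

Now add a fourth option, also tied with all the others. After the comparisons of $z$ have been perturbed, the new option still forces the first rating to be constant. The second rating then has to respect the perturbed majorities, and the same argument makes it constant too. In this way, each further option uses up one more rating.

**2.2** For the opposite bound, call a nonempty proper subset $X\subset A$ a **cut**. An **exception** of $X$ is a pair $pq\notin\nu$ with $p\in X$ and $q\notin X$. The CLC rating uses only the cuts without exceptions. Our $k$-th rating will use those with fewer than $k$ exceptions.

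Such a cut may contradict $\nu$, by containing $y$ and not $x$ although $xy\in\nu$. But exchanging $x$ and $y$ then gives a cut with fewer exceptions. So this pair has already been decided correctly by an earlier rating.

The passage from no exceptions to a few of them resembles the passage from single-link clusters to the $k$-edge-connected clusters of Matula [10].

## 3. Summary of the method. An example

**3.1** For $k=1,\dots,N-1$, the $k$-th rating is defined as follows.

1. For each cut $X$, take the $k$-th smallest of the numbers $m^\nu_{pq}$ with $p\in X$ and $q\notin X$, counting repetitions. Its positive part is the weight $w^k(X)$.
2. Put
$$g^k_{xy}=\max\{w^k(X)\mid x\in X,\ y\notin X\}.\tag{1}$$
3. The rates are
$$r^k_x=\frac12\Big(N+1-\sum_{y\ne x}(g^k_{xy}-g^k_{yx})\Big).\tag{2}$$

The cuts need not be enumerated (Proposition 6.4).

**3.2** Take the second profile of [2: §18.2]. There $\nu=\{ad,bc,bd,be,cd\}$, and these five pairs have indirect margin $0.2$. Every cut has an exception. The only cuts with a single one are $\{b\}$ and $\{a,b,c,e\}$. This gives the following rates:

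| | $a$ | $b$ | $c$ | $d$ | $e$ |
|---|---|---|---|---|---|
| $r^1$ (CLC) | 3.0 | 3.0 | 3.0 | 3.0 | 3.0 |
| $r^2$ | 3.0 | 2.6 | 3.0 | 3.4 | 3.0 |

The second rating recovers all five preferences.

## 4. Terminology and preliminary facts

Partial orders are strict. An **extension** of $\rho$ is a partial order that contains $\rho$. An option is **isolated** if it is comparable with no other. When $yx\notin\rho$, we write $\rho+xy$ for the least extension that contains $xy$. It is obtained by adding the pairs $pq$ where $p$ is equal to or above $x$, and $q$ is equal to or below $y$.

For $t\ge0$ we put $\nu_t=\{xy\mid m^\nu_{xy}>t\}$. These relations decrease as $t$ grows, and $\nu_t=\nu$ for all sufficiently small $t$.

**Lemma 4.1.** *Each $\nu_t$ is a partial order.*

*Proof.* We refine Schulze's argument for $t=0$. Antisymmetry is clear. Concatenating paths gives $v^*_{pr}\ge\min(v^*_{pq},v^*_{qr})$. Let $xy,yz\in\nu_t$.

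Assume first that $v^*_{xy}\le v^*_{yz}$. Then $v^*_{xz}\ge v^*_{xy}$. Moreover, $v^*_{yx}\ge\min(v^*_{yz},v^*_{zx})$ and $v^*_{yx}<v^*_{yz}$, so that $v^*_{zx}\le v^*_{yx}$. Hence $m^\nu_{xz}\ge m^\nu_{xy}>t$.

Otherwise $v^*_{xz}\ge v^*_{yz}$. Now $v^*_{zy}\ge\min(v^*_{zx},v^*_{xy})$ and $v^*_{zy}<v^*_{xy}$, so that $v^*_{zx}\le v^*_{zy}$. Hence $m^\nu_{xz}\ge m^\nu_{yz}>t$. ∎

**Lemma 4.2.**

(a) *At a transitive profile, $\nu$ equals the type.*

(b) *Every partial order is the type of a transitive profile.*

(c) *If $\sigma$ extends $\rho$, every neighbourhood of a transitive profile of type $\rho$ contains one of type $\sigma$.*

*Proof.* Part (a). By transitivity, $v^*_{xy}>1/2$ holds exactly when $xy$ belongs to the type. If $x$ and $y$ are incomparable in the type, both indirect scores equal $1/2$.

Parts (b) and (c). We use McGarvey's device [11]. The two votes
$$x\succ y\succ z_1\succ\dots\succ z_{N-2},\qquad z_{N-2}\succ\dots\succ z_1\succ x\succ y\tag{3}$$
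increase the margin of $x$ over $y$ by two votes and cancel on all other pairs. For (b), take two opposite rankings and add (3) for each pair of the given order. For (c), take many copies of the given electorate and add (3) for each $xy\in\sigma$. ∎

## 5. Exceptions and levels

We will use two measures of how far a cut is from agreeing with a partial order $\rho$. The first one is the number of exceptions,
$$\varepsilon(\rho,X)=|\{pq\notin\rho\mid p\in X,\ q\notin X\}|.$$
We say that $X$ **supports** the pair $xy$ if $x\in X$ and $y\notin X$. It **reverses** $xy$ if it supports $yx$.

**Lemma 5.1.** *Assume that $X$ reverses a pair $xy\in\rho$. Then $X'=(X\setminus\{y\})\cup\{x\}$ supports $xy$, and $\varepsilon(\rho,X')<\varepsilon(\rho,X)$.*

*Proof.* The transposition of $x$ and $y$ maps the pairs supported by $X$ bijectively onto those supported by $X'$. Pairs that involve neither option are unchanged. For $p,q\notin\{x,y\}$, transitivity shows that $yq\in\rho$ implies $xq\in\rho$, and that $px\in\rho$ implies $py\in\rho$. So no exception is created. The exception $yx$ is replaced by $xy$, which belongs to $\rho$. ∎

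The second measure allows $X'$ to be any suitable cut. It is defined recursively. No cut has level at most $-1$. For $k\ge0$, a cut $X$ has **level at most $k$** in $\rho$ when the following holds:

> For every extension $\sigma$ of $\rho$, every pair of $\sigma$ that is reversed by $X$ is supported by some cut of level at most $k-1$ in $\sigma$.

By induction, this property for $k$ implies it for $k+1$. We denote the least such $k$ by $\Lambda(\rho,X)$. For $\Phi=\varepsilon$ and for $\Phi=\Lambda$ we put
$$\Phi_{xy}(\rho)=\min\{\Phi(\rho,X)\mid X\text{ supports }xy\}.$$

**Lemma 5.2.** *One has $\Lambda\le\varepsilon$, and these two functions vanish on the same cuts. Furthermore, both of them have the following properties:*

(a) *$\Phi(\sigma,X)\le\Phi(\rho,X)$ whenever $\sigma$ extends $\rho$.*

(b) *$\Phi_{xy}(\rho)<\Phi_{yx}(\rho)$ whenever $xy\in\rho$.*

(c) *$\Phi_{xy}(\rho)\le N-2$ whenever $xy\in\rho$.*

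*Proof.* Part (a) is immediate from the definitions.

We show by induction that $\varepsilon(\rho,X)\le k$ implies $\Lambda(\rho,X)\le k$. If $X$ reverses a pair of an extension $\sigma$, Lemma 5.1 gives a supporting cut $X'$ with $\varepsilon(\sigma,X')\le k-1$. This cannot happen for $k=0$, and for $k\ge1$ the induction hypothesis applies to $X'$. On the other hand, if $X$ has an exception $yx$, then it reverses the pair $xy$ of $\rho+xy$, so its level is positive.

Part (b) follows from Lemma 5.1 in the case of $\varepsilon$, and from the definition with $\sigma=\rho$ in the case of $\Lambda$. For part (c), take $X=\{x\}$. ∎

## 6. The tie-breaking rates

Let $\Phi$ be either $\varepsilon$ or $\Lambda$. We define the weights
$$w^k(X)=\text{length of }\{t\in[0,1]\mid\Phi(\nu_t,X)<k\},\tag{4}$$
and then $g^k$ and $r^k$ by (1) and (2). We call $r^1,\dots,r^{N-1}$ the **$\Phi$-list**. The inequality $\varepsilon(\nu_t,X)<k$ says that the $k$-th smallest margin across $X$ exceeds $t$. So the $\varepsilon$-list is that of §3.1.

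By Lemma 5.2.(a), the set in (4) is an initial segment of $[0,1]$. Since $\nu_t=\nu$ for small $t$, it follows that
$$w^k(X)>0\iff\Phi(\nu,X)<k.\tag{5}$$

**Lemma 6.1.** *If no cut with $w^k(X)>0$ reverses $xy$, then $r^k_y-r^k_x\ge g^k_{xy}$.*

*Proof.* Every cut of positive weight that contains $y$ contains $x$. Therefore $g^k_{yx}=0$, and for $z\ne x,y$ we have $g^k_{xz}\ge g^k_{yz}$ and $g^k_{zy}\ge g^k_{zx}$. It suffices to insert these facts into
$$r^k_y-r^k_x=g^k_{xy}-g^k_{yx}+\frac12\sum_{z\ne x,y}\big(g^k_{xz}-g^k_{yz}+g^k_{zy}-g^k_{zx}\big).\qquad∎$$

**Theorem 6.2.** *The ratings of the $\Phi$-list are continuous, neutral and rank-like. If $xy\in\nu$ and $d=\Phi_{xy}(\nu)$, then*
$$r^k_x=r^k_y\quad\text{for }k\le d,\qquad r^{d+1}_x<r^{d+1}_y.$$
*In particular, both lists satisfy K.*

*Proof.* Neutrality is clear, and the range follows from $0\le g^k_{xy}\le1$. If each score changes by at most $\delta$, each indirect margin changes by at most $2\delta$. The new relations then satisfy $\tilde\nu_t\supseteq\nu_{t+2\delta}$ and $\nu_t\supseteq\tilde\nu_{t+2\delta}$. So each weight changes by at most $2\delta$, which proves continuity.

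By Lemma 5.2.(b), every cut that reverses $xy$ has $\Phi(\nu,X)\ge d+1$. For $k\le d$, (5) shows that no cut of positive weight supports or reverses $xy$. Lemma 6.1, applied to both $xy$ and $yx$, gives $r^k_x=r^k_y$. For $k=d+1$, some cut of positive weight supports $xy$ and none reverses it. Hence $r^k_y-r^k_x\ge g^k_{xy}>0$. Finally, $d+1\le N-1$ by Lemma 5.2.(c). ∎

**Proposition 6.3.** *The two lists have the same first rating. It always orders the options as the rank-like CLC rating does, and for complete votes the rates coincide.*

*Proof.* The first claim holds because $\varepsilon$ and $\Lambda$ vanish together. Fix an admissible order. A cut without exceptions is one of its initial segments. The weight of the segment that ends at $p$ is the least indirect margin across it, which is the number $m^\sigma_{pp'}$ of [2: §2.6]. If $x$ precedes $y$, then $g^1_{yx}=0$, and $g^1_{xy}$ is the largest of these numbers between $x$ and $y$. For complete votes this is the projected margin of [2], and (2) is the CLC formula.

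In general, the CLC rates do not decrease along the admissible order, and they tie $x$ with $y$ exactly when all those numbers vanish [2: §2.8 and Lemma 10.1]. By Lemma 6.1, the same is true of $r^1$. ∎

**Proposition 6.4.** *The $\varepsilon$-list can be computed in polynomial time.*

*Proof.* For $t\ge0$, consider the directed graph with arcs $\{pq\mid m^\nu_{pq}\le t\}$. One has $g^k_{xy}>t$ exactly when some set that contains $x$ and not $y$ has fewer than $k$ outgoing arcs. This is decided by a minimum-cut computation. The value $g^k_{xy}$ is either $0$ or a positive indirect margin, so at most $N^2$ values of $t$ have to be tried. ∎

## 7. Optimality

The next result shows that the levels constrain every continuous list.

**Proposition 7.1.** *Let a list of continuous ratings satisfy K″ at the transitive profiles whose type extends $\rho$. If $r^k_x<r^k_y$ at a transitive profile of type $\rho$, then $\Lambda_{xy}(\rho)\le k-1$.*

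*Proof.* We use induction on $k$, for all $\rho$ at once. Let $P$ be the profile, and put $X=\{z\mid r^k_z(P)\le r^k_x(P)\}$. This cut supports $xy$. We claim that its level is at most $k-1$.

Let $\sigma$ extend $\rho$, and let $X$ reverse $pq\in\sigma$. Then $r^k_q(P)<r^k_p(P)$. By continuity and Lemma 4.2.(c), the same inequality holds at some transitive profile $Q$ of type $\sigma$. But K″ forbids ranking $q$ above $p$ at $Q$. So there is $j<k$ with $r^j_p(Q)<r^j_q(Q)$. For $k=1$ this is impossible, so no such pair exists. For $k>1$, the induction hypothesis gives a cut that supports $pq$ and has level at most $j-1\le k-2$ in $\sigma$. ∎

**Theorem 7.2.** *Let a list of continuous ratings satisfy K″, and let $xy$ be a majority preference at a transitive profile. If the $k$-th rating of this list distinguishes $x$ from $y$, then the first $k$ ratings of the $\Lambda$-list rank $x$ above $y$.*

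*Proof.* Let $\rho$ be the type. By Proposition 7.1, one of $\Lambda_{xy}(\rho)$ and $\Lambda_{yx}(\rho)$ is less than $k$. The former is the smaller one. Now apply Theorem 6.2. ∎

We say that two options are **$k$-tied** in $\rho$ if no cut of level less than $k$ contains exactly one of them. This is an equivalence relation, and any two options are $0$-tied. Under the hypothesis of Proposition 7.1, $k$-tied options get equal values from each of the first $k$ ratings.

**Lemma 7.3.** *Let $k\ge1$, and let $x,y$ be incomparable in $\rho$. If they are $(k-1)$-tied both in $\rho+xy$ and in $\rho+yx$, then they are $k$-tied in $\rho$.*

*Proof.* Suppose that a cut of level at most $k-1$ in $\rho$ reverses $xy$. By definition, $xy$ is then supported by a cut of level at most $k-2$ in $\rho+xy$, against the hypothesis. The same applies to $yx$. ∎

**Theorem 7.4.** *Let $1\le k\le N-2$. In any list of continuous ratings that satisfies K″, each of the first $k$ ratings gives a complete tie for the two votes*
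$$x_1\succ\dots\succ x_{N-k}\succ z_1\succ\dots\succ z_k,\qquad z_k\succ\dots\succ z_1\succ x_1\succ\dots\succ x_{N-k}.$$
*Consequently, the least length of a list of continuous ratings that satisfies K is $N-1$. The same holds for K′.*

*Proof.* We show by induction that if $\rho\ne\emptyset$ has at least $k$ isolated options, then all options are $k$-tied. This is trivial for $k=0$. For $k\ge1$, let $z$ be isolated and $x$ not isolated. Both $\rho+xz$ and $\rho+zx$ have at least $k-1$ isolated options. By the induction hypothesis and Lemma 7.3, $x$ and $z$ are $k$-tied in $\rho$. Since options of both kinds exist, all options are $k$-tied.

The displayed profile is transitive, and its type is a chain together with $k$ isolated options. So the first claim follows from Proposition 7.1. Taking $k=N-2$ shows that $N-2$ ratings cannot rank $x_1$ above $x_2$ (for $N=2$ this is obvious). Theorem 6.2 gives the matching upper bound. ∎

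## 8. Votes without triple ties

The preceding examples contain many options that are pairwise tied. Here we restrict $\nu$ to have **width at most two**, that is, no three pairwise incomparable options.

By Dilworth's theorem [5], such an order $\rho$ splits into two chains $a_1,\dots,a_m$ and $b_1,\dots,b_n$, which we list from the top. They remain chains in every extension. Put $X_{ij}=\{a_1,\dots,a_i,b_1,\dots,b_j\}$ and
$$\alpha_{ij}(\rho)=|\{t\ge1\mid a_{i+1-t}\,b_{j+t}\notin\rho\}|,\qquad \beta_{ij}(\rho)=|\{t\ge1\mid b_{j+1-t}\,a_{i+t}\notin\rho\}|,$$
where $t$ is counted only if both options exist. By transitivity, the counted values form an initial segment of the positive integers. Neither number increases when $\rho$ is extended, and
$$\alpha_{ij}\le\min(i,n-j),\qquad\beta_{ij}\le\min(j,m-i).\tag{6}$$

**Lemma 8.1.** *Let $u\ge0$ be an integer. If $a_ib_{j+1}\in\rho$ and $\beta_{ij}\le2u$, then this pair is supported by a cut $X_{i'j'}$ with $\alpha_{i'j'},\beta_{i'j'}\le u$.*

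*Proof.* Take $h=\min(u,\beta_{ij})$, $i'=i+h$ and $j'=j-h$. These indices are in range by (6), and the cut supports $a_ib_{j+1}$. This is the pair examined by $\alpha_{i'j'}$ for $t=h+1$, so $\alpha_{i'j'}\le h$. The pair examined by $\beta_{i'j'}$ for $t$ is the one examined by $\beta_{ij}$ for $t+h$. So $\beta_{i'j'}=\beta_{ij}-h\le u$. ∎

**Lemma 8.2.** *A cut $X_{ij}$ with $\alpha_{ij},\beta_{ij}\le2^k-1$ has level at most $k$.*

*Proof.* We use induction on $k$. Suppose that $X_{ij}$ reverses a pair of an extension $\sigma$. Its members lie in different chains. By symmetry we can write it as $a_{i'}b_{j'+1}$, with $i'>i$ and $j'<j$. Then $a_{i+1}b_j\in\sigma$, so $\beta_{ij}(\sigma)\ge1$. In particular, this does not happen for $k=0$.

If $t$ is counted by $\beta_{i'j'}(\sigma)$, then $t+1$ is counted by $\beta_{ij}(\sigma)$. Indeed, $b_{j-t}a_{i+t+1}\in\sigma$ would imply $b_{j'+1-t}a_{i'+t}\in\sigma$. Hence $\beta_{i'j'}(\sigma)\le2^k-2$. Lemma 8.1 with $u=2^{k-1}-1$ and the induction hypothesis give a supporting cut of level at most $k-1$ in $\sigma$. ∎

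For $k\ge1$, the **$k$-core** of a chain is what remains after deleting $2^{k-1}-1$ options from each end. It is nonempty when the chain has at least $2^k-1$ options.

**Lemma 8.3.** *Let $I$ and $J$ be disjoint chains of $\rho$, each with at least $2^k-1$ options. Assume that they are unrelated, that is, no member of one is comparable with a member of the other. Then all the options in their two $k$-cores are $k$-tied.*

*Proof.* It suffices to consider $a$ in the $k$-core of $I$ and $b$ in that of $J$. By Lemma 7.3 and symmetry, we need only show that they are $(k-1)$-tied in $\rho+ab$. For $k=1$ there is nothing to prove.

For $k\ge2$, let $I'$ be the part of $I$ below $a$, and $J'$ the part of $J$ above $b$. Each has at least $2^{k-1}-1$ options. In $\rho+ab$, the chain $I'$ is still unrelated to $J$, and $I$ is still unrelated to $J'$. By induction, the $(k-1)$-cores of $I'$ and $J$ lie in one class of $(k-1)$-tied options, and so do those of $I$ and $J'$. These two classes coincide, because the core of $I'$ is a nonempty subset of that of $I$. The common class contains $a$ and $b$. ∎

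**Theorem 8.4.** *Consider the profiles where $\nu$ has width at most two. The first $\lfloor\log_2(N+1)\rfloor$ ratings of the $\Lambda$-list satisfy K on these profiles. No shorter list of continuous ratings satisfies K′ on them.*

*Proof.* Put $k=\lfloor\log_2(N+1)\rfloor-1$, so that $2^{k+1}-1\le N\le2^{k+2}-2$.

*Sufficiency.* By Theorem 6.2 and Lemma 8.2, it suffices to support each $xy\in\nu$ by a cut with $\alpha,\beta\le2^k-1$. We can assume that $x=a_i$.

If $y=b_{j+1}$, then (6) gives $\beta_{ij}\le(N-2)/2\le2^{k+1}-2$, and Lemma 8.1 applies.

If $y$ lies in the same chain as $x$, then $X_{ij}$ supports $xy$ for every $j$. When $n\le2^{k+1}-2$, take $j=\lfloor n/2\rfloor$. Otherwise $m\le2^{k+1}-1$. Then either $i\le2^k-1$ and we take $j=0$, or $m-i\le2^k-1$ and we take $j=n$. In each case (6) gives the required bounds.

*Necessity.* We can assume that $k\ge1$. Let $\rho$ consist of two unrelated chains, one with $2^k-1$ options and the other with the remaining ones. The $k$-core of the latter contains two options, which are comparable and, by Lemma 8.3, $k$-tied. All extensions of $\rho$ have width at most two. So Proposition 7.1 applies, and $k$ ratings leave this pair tied. ∎

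*Remark.* The last profile is that of two equal parties, each of which ranks its own candidates first, when everybody agrees on the order within each party.

## 9. Piecewise continuous ratings

A rating has **$k$ pieces** on a set of profiles if this set is a union of $k$ subsets such that the restriction to each one is continuous. No regularity is required of the subsets.

Let $E(\rho)$ be the number of total orders that extend $\rho$. The order polytope
$$O(\rho)=\{u\in[0,1]^A\mid u_x\le u_y\text{ for all }xy\in\rho\}$$
has volume $E(\rho)/N!$ [14]. We will use two published results.

(G) A closed half-space that contains the centroid of a convex body in $\mathbb R^N$ contains at least the fraction $(N/(N+1))^N>1/e$ of its volume [6].

(I) For every partial order $\rho$ there are open intervals $I_x\subseteq(0,1)$ such that $I_x$ lies entirely to the left of $I_y$ whenever $xy\in\rho$, and $\prod_x|I_x|\ge E(\rho)/N^N$ ([7]; see [4: Lemmas 1, 2, 4]).

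**Theorem 9.1.** *There is a neutral rating that satisfies K and has, for every $E\ge1$, at most $1+1.52\log_2E$ pieces on the set of profiles with at most $E$ admissible orders.*

*Proof.* Let $h(\rho)$ be the centroid of $O(\rho)$. Put $\lambda=e/(e-1)$ and $c(\rho)=\lfloor\log_\lambda E(\rho)\rfloor$. Suppose that $\sigma$ extends $\rho$ and contains a pair $xy$ with $h_x(\rho)\ge h_y(\rho)$. Applying (G) to the half-space $u_x\ge u_y$ gives $E(\sigma)<E(\rho)/\lambda$, so $c(\sigma)<c(\rho)$. Therefore
$$\rho\subseteq\sigma,\quad c(\rho)=c(\sigma),\quad xy\in\sigma\quad\Longrightarrow\quad h_x(\rho)<h_y(\rho).\tag{7}$$

For each integer $j\ge0$, define
$$s^j=\int_{\{t\in[0,1]\,\mid\,c(\nu_t)=j\}}h(\nu_t)\,dt.$$
If the scores change by at most $\delta$, then $\nu_t$ changes only on a set of values of $t$ of measure at most $2\delta N(N-1)$. So each $s^j$ is continuous on all profiles.

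Now rate each profile by $s^j$ with $j=c(\nu)$. The domain of integration then has positive measure, and (7) applies throughout it with $\rho=\nu_t$ and $\sigma=\nu$. This proves K. The profiles in question use only the indices $0\le j\le\log_\lambda E$, and $1/\log_2\lambda<1.52$. ∎

For the lower bound we discard the pieces one at a time. A rating may tie incomparable options, so that we cannot simply choose a pair and contradict it.

**Lemma 9.2.** *Let $r$ satisfy K′ on an open set $U$ of profiles. Assume that the transitive profiles in $U$ are covered by $k$ sets on which $r$ is continuous. Let $r_x<r_y$ at a transitive profile $P\in U$, and let $\sigma$ be an extension of its type that contains $yx$. Then some open set $U'\subseteq U$ contains a transitive profile of type $\sigma$, and its transitive profiles are covered by $k-1$ of those sets.*

*Proof.* Let $S$ be one of the sets that contain $P$. Choose an open neighbourhood $W\subseteq U$ of $P$ such that $r_x<r_y$ on $W\cap S$. Let $U'$ be the open part of $W$ where $yx\in\nu$. It contains a transitive profile of type $\sigma$ by Lemma 4.2. By K′, none of its transitive profiles belongs to $S$. ∎

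**Theorem 9.3.** *Let $P$ be a transitive profile with $E$ admissible orders. A rating that satisfies K′ on a neighbourhood of $P$ needs at least $\log_2E-6N$ pieces there.*

*Proof.* *Step 1.* Take the intervals of (I) for the type of $P$. Inside each $I_x$ choose an open dyadic interval $J_x$ with $|J_x|\ge|I_x|/4$. Let $\omega$ consist of the pairs $xy$ such that $J_x$ lies entirely to the left of $J_y$. This order extends the type of $P$, so the neighbourhood contains a transitive profile of type $\omega$.

List the options as $z_1,\dots,z_N$ by non-decreasing length of their intervals. For $j<i$, the interval of $z_j$ is either contained in that of $z_i$ or disjoint from it. Let $n_i$ count the indices $j$ of the first kind. Once $z_1,\dots,z_{i-1}$ have been ordered, $\omega$ leaves at most $n_i+1$ positions for $z_i$. Since $O(\omega)$ contains the product of the $J_x$, we obtain
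$$\prod_i(n_i+1)\ge E(\omega)\ge N!\prod_x|J_x|\ge\frac{N!\,E}{(4N)^N}\ge\frac{E}{(4e)^N}.\tag{8}$$

*Step 2.* We shrink the intervals of $z_1,\dots,z_N$, in turn, to distinct points. Shrinking only extends the left-to-right order. Throughout the process we keep an open set together with a transitive profile in it whose type is the current order.

When the turn of $z=z_i$ begins, its interval contains $n_i$ of the earlier points. Suppose that it currently contains $n\ge2$ of them. Let $a$ and $b$ be the options at the $\lfloor n/2\rfloor$-th of these points and at the next one. By K′, the current profile has $r_a<r_b$. So $r_a<r_z$ or $r_z<r_b$.

In the first case we shrink the interval of $z$ to its part left of $a$. Otherwise we shrink it to its part right of $b$. Either way, the new order contradicts a strict inequality between the rates, and Lemma 9.2 discards one piece. The number $n+2$ is replaced by at least $\lfloor(n+2)/2\rfloor$. So this can be done at least $\lfloor\log_2(n_i+2)\rfloor-1$ times. We then replace what remains of the interval by a new point inside it, and update the profile by Lemma 4.2.(c).

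*Step 3.* By (8), the number of discarded pieces is at least
$$\sum_i\log_2(n_i+1)-2N\ \ge\ \log_2E-(2+\log_24e)N\ \ge\ \log_2E-6N.\qquad∎$$

**Corollary 9.4.** *The least number of pieces of a rating that satisfies K lies between $\log_2N!-6N$ and $1+1.52\log_2N!$. The same holds for K′.*

*Proof.* Take $E=N!$, which is attained by two opposite rankings. ∎

## 10. An odd number of voters

The profiles used so far contain pairs on which the electorate is evenly divided. Excluding them does not change the order of magnitude of the two general bounds.

**Theorem 10.1.** *Let $N\ge4$ and $n=\lfloor N/2\rfloor$. Consider only the profiles that come from an odd number of strict complete rankings. On this domain, a list of continuous ratings that satisfies K has length at least $n-1$, and a single rating that satisfies K needs at least $\log_2n!-6n$ pieces.*

*Proof.* Choose a set $B$ of $n$ options, and give each $x\in B$ its own partner $x'\notin B$. Let $M_{pq}$ be the margin of $p$ over $q$ in number of votes. Given a partial order $\rho$ on $B$, we say that a profile of the domain has type $\rho$ if, for some $\theta>0$:

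- $M_{xx'}>\theta$ for every $x\in B$;
- for different $x,y\in B$, one has $M_{x'y}>\theta$ if $xy\in\rho$, and $M_{x'y}=\theta$ otherwise;
- all other margins are less than $\theta$.

For $x,y\in B$, the margins along the path $xx'y$ are at least $\theta$. A path from $x$ to $y$ whose margins all exceed $\theta$ exists exactly when $xy\in\rho$. So $\nu$ restricted to $B$ equals $\rho$.

Every type occurs. Starting from a single vote, the pairs of votes (3) produce any prescribed odd margins. We take $\theta=3$, give the value $5$ to the margins that must exceed it, and give $\pm1$ to the pairs not mentioned in the first two items in either direction.

Finally, let $\sigma$ extend $\rho$. Take a large odd number of copies of an electorate of type $\rho$, and add the votes (3) for each pair $x'y$ with $xy\in\sigma\setminus\rho$. This gives profiles of type $\sigma$ arbitrarily near the original one.

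So this family has the three properties of Lemma 4.2 with respect to $B$. Nothing else about transitive profiles was used in bounding the length in Theorem 7.4, or in Theorem 9.3. It remains to apply those arguments to the rates of the options in $B$. ∎

*Remark.* We have not determined the least length for widths greater than two, nor the constant in Corollary 9.4. Polynomial running time has been proved only for the $\varepsilon$-list.
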